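\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{Learning a monotone relationship from separate databases\\ when the noise is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to learn a monotone relationship between two variables recorded in separate databases, with no knowledge of the noise distribution. Existing methods need this distribution, or extra data from which to estimate it. We show that one binary contextual variable, present in both databases, can replace it, under regularity conditions at the boundary of the support of the explanatory variable. The method rests on a swap between the two contexts, in which the noise cancels. For smooth links, a single estimator attains the minimax rates of the problem with \emph{known} noise: logarithmic for Gaussian noise, polynomial for ordinary smooth noise, and parametric for noise with an atom. Over all bounded monotone links, in contrast, no estimator converges faster than $1/\log\log n$.
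\end{abstract}

\section{Introduction}

Two variables of interest are often recorded by different institutions, on different individuals. A tax office knows incomes $X$, a bank knows housing expenses $Y$, and nobody holds the pairs. One would nevertheless like to estimate the link $h$ in
$$Y=h(X)+\epsilon .$$
Usually the two databases have only a few coarse \emph{contextual variables} $Z$ in common, such as a region or an age group.

Carpentier and Schl\"uter~\cite{CS} observed that a monotone $h$ can be recovered by deconvolving the law of $Y$ and then matching quantiles, separately in each context. This problem is now called unlinked, or uncoupled, regression. Rigollet and Weed~\cite{RW} obtained the minimax rate $\log\log n/\log n$ for bounded monotone links in a fixed design. Later work covers ordinary smooth noise~\cite{BDD}, discrete noise~\cite{MM}, vanishing noise~\cite{DM} and multivariate links~\cite{SS}.

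These results require the law of $\epsilon$, or additional paired or repeated observations from which to estimate it~\cite[Section~7]{BDD}. This is a serious obstacle, because $\epsilon$ is the residual of the very regression that cannot be run. In the applications of~\cite{CS} the noise law had to be guessed. With a single context the obstacle cannot be removed: the link $h$ with a noise distributed as $\tilde h(X)$ produces the same data as the link $\tilde h$ with a noise distributed as $h(X)$, whatever $h$ and $\tilde h$ are. The econometric literature on data combination avoids a known noise law, but obtains bounds~\cite{CM,DGM}, or point identification in parametric models~\cite{AK}.

In this paper we compare contexts with each other. We take $Z\in\{0,1\}$ and assume that the two contexts share the link, up to an unknown shift, and share the noise law, which is arbitrary. We prove three things.
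\begin{itemize}
\item The link, its direction of monotonicity, the shift and the noise law are identified, under conditions that mostly concern the observed law of $(X,Z)$.
\item For smooth links, ignorance of the noise costs nothing in the rate. One estimator, which uses no information on the noise, matches lower bounds that hold when the noise is known.
\item Without regularity of the link, ignorance is very costly: the risk is at least of order $1/\log\log n$.
\end{itemize}
To our knowledge, these are the first identification results and rates for nonparametric unlinked regression with an unrestricted noise law and no paired or repeated observations.

The idea is as follows. Draw independently $X^z$ and $Y^z$ from each context $z$. If there is no shift, then
$$Y^0+h(X^1)\qquad\text{and}\qquad Y^1+h(X^0)$$
have the same law, namely that of $h(X^0)+h(X^1)+\epsilon$. This equation for $h$ does not involve the noise. The work consists in showing that it has only one monotone solution up to a constant, and that solving it is as stable as deconvolution with known noise.

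The swap is a version of the cross-relation of blind channel identification~\cite{XLTK}. There the unknowns are finite filters of known length. Here they are two probability laws, and what ties them together is that they are images of two observed laws under one monotone map. Deconvolution with unknown noise is also possible when one observes a vector with independent noise in its components~\cite{GLL}. We only observe scalars, but our logarithmic bound borrows from that work the continuation of a Fourier transform from a neighbourhood of the origin. Finally, binary instruments are known to identify nonparametric models when $(X,Y,Z)$ is observed jointly~\cite{Tor,DF,Loh}. Those arguments use the conditional law of $Y$ given $(X,Z)$, which is unavailable here.

Section~\ref{s:setting} introduces the model. Section~\ref{s:results} gives the estimator and the theorems, and Section~\ref{s:examples} illustrates their assumptions. All proofs are in the Appendix.

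\section{Setting}\label{s:setting}

\subsection{Presentation of the model}

Let $Z\in\{0,1\}$. Given $Z=z$, the real variable $X$ has density $f_z$ and distribution function $F_z$. We write $r=f_1/f_0$. The explained variable is
\begin{equation}\label{eq:model}
Y=h(X)+bZ+\epsilon ,
\end{equation}
where $h$ is monotone, $b\in\R$, and $\epsilon\sim\xi$ is independent of $(X,Z)$. All of $h,b,f_0,f_1,\xi$ are unknown. The law $\xi$ need not have a density, a mean or any symmetry.

Let $\mu_z$ and $\nu_z$ be the laws of $h(X)+bz$ and of $Y$ given $Z=z$, so that
$$\nu_z=\mu_z*\xi .$$
Objects attached to a second set of parameters carry a tilde. The Fourier transform is $\F\mu(t)=\int e^{ity}\mu(dy)$, and we identify measures with their densities.

\paragraph{Remark on the model} The context may act directly on $Y$ through $b$, so it is not required to be an instrument. It must, however, change the distribution of the argument of $h$. In the separable model of~\cite[Section~3.2]{CS} this argument is independent of $Z$, and the contexts then say nothing about the noise.

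\subsection{Data}

After sorting both databases by context, we have for each $z$ a sample $\mathbf X^z$ of size $m$ from $F_z$ and a sample $\mathbf Y^z$ of size $n\ge3$ from $\nu_z$. All observations are independent. We write $\hat F_z$ for the empirical distribution function of $\mathbf X^z$ and $\hat\nu_z$ for the empirical law of $\mathbf Y^z$.

\medskip\noindent\textbf{Objective: estimate $b$, and $h$ up to an additive constant, from these four samples alone.}\medskip

A constant can always be moved from $h$ to $\epsilon$. If $\epsilon$ is assumed centred, the mean of $\mathbf Y^0$ recovers it.

\subsection{Preliminary swap identity}\label{ss:swap}

For two sets of parameters, put
$$\Phi=\mu_0*\tilde\mu_1-\mu_1*\tilde\mu_0 .$$
Then
\begin{equation}\label{eq:swap}
\nu_0*\tilde\mu_1-\nu_1*\tilde\mu_0=\xi*\Phi .
\end{equation}
The left side can be estimated for any candidate without knowing $\xi$. It vanishes if $\nu_z=\tilde\mu_z*\tilde\xi$ for both $z$ and some $\tilde\xi$. In that case $\F\Phi=0$ near the origin, since $\F\xi$ has no zero there.

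\section{Methods and results}\label{s:results}

\subsection{Main procedure and results}

We begin with identification. The first assumption constrains the link only near the lower end of the support. Elsewhere $h$ may have jumps and flat parts, and it may be unbounded.

\begin{assumption}[Ordered contexts, regular lower end]\label{ass:edge}
The densities $f_0,f_1$ are positive on $I=(0,x_{\max})$, where $x_{\max}\le\infty$, and vanish outside. There is $r_0\ge0$ such that $\inf_{x\in I,\,x\ge x'}r(x)>r_0$ for every $x'\in I$. The link $h:I\to\R$ is non-decreasing. Near $0$,
$$f_0(x)=x^{\alpha-1}A(x),\qquad r(x)=r_0+x^{\gamma}B(x),$$
where $\alpha,\gamma>0$, the functions $A,B,h$ are $C^\infty$ up to $0$, and $A(0),B(0),h'(0)>0$.
\end{assumption}

\begin{theorem}\label{th:ident}
Let Assumption~\ref{ass:edge} hold and let $\xi$ be any probability law. Let $\tilde h:I\to\R$ be non-decreasing or non-increasing, and bounded below. If $(\tilde h,\tilde b,\tilde\xi)$ yields the same $\nu_0,\nu_1$ as $(h,b,\xi)$, with the same $F_0,F_1$, then for some $c\in\R$
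$$\tilde h=h+c\ \text{ almost everywhere},\qquad \tilde b=b,\qquad \tilde\xi=\xi*\delta_{-c}.$$
\end{theorem}

This is proved in Subsection~\ref{pr:ident}. No smoothness is required of the competitor $\tilde h$.

For estimation we work on a smoothness class, and we no longer require the contexts to be ordered. The H\"older norm $\|u\|_{C^s}$ is the largest of the sup norms of $u^{(j)}$, $0\le j<s$, and the H\"older constant of order $s+1-\lceil s\rceil$ of the last of these derivatives. Fix $s>2$ and $M\ge2$.

\begin{assumption}[H\"older class]\label{ass:class}
The parameter $\theta=(h,b,f_0,f_1)$ lies in the set $\Theta$ defined by the following conditions, all functions being defined on $[0,1]$:
\begin{itemize}
\item[(a)] $\|h\|_{C^s}\le M$, $\ |h'|\ge1/M$, $\ \int_0^1h=0$, $\ |b|\le M$;
\item[(b)] $f_0,f_1$ are densities with $\|f_z\|_{C^{s-1}}\le M$ and $f_z\ge1/M$;
\item[(c)] $|r'(0)|\ge1/M$ and $|r(1)-r(0)|\ge1/M$.
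\end{itemize}
\end{assumption}

Condition (c) expresses that the context is relevant. It holds, for some $M$, on an open dense set of pairs of smooth positive densities, and it can be checked on the first database alone. The class contains both increasing and decreasing links. We set
$$d(\theta,\tilde\theta)=\|h-\tilde h\|_2+|b-\tilde b|,\qquad d_X(\theta,\tilde\theta)=\max_z\|F_z-\tilde F_z\|_\infty .$$
For $\kappa\in(0,1]$, a measurable set $E\subset\R$ is \emph{$\kappa$-thick} if it meets every interval of length $1/\kappa$ in a set of measure at least $\kappa$. The next inequality is the core of the paper.

\begin{theorem}\label{th:stab}
There is $C=C(s,M,\kappa)$ such that for all $\theta,\tilde\theta\in\Theta$, all $\kappa$-thick $E$ and all $T\ge1$,
$$d(\theta,\tilde\theta)\le C\Big(\|\F\Phi\|_{L^2(E\cap[-T,T])}+T^{-s}+d_X(\theta,\tilde\theta)\Big).$$
\end{theorem}

The proof is in Subsection~\ref{pr:stab}. The inequality is global on $\Theta$, and it is linear in $\Phi$. It suggests making the empirical version of~\eqref{eq:swap} small at all frequency scales at once. With $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$, define
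\begin{equation}\label{eq:contrast}
S(\tilde\theta)=\max_{T\in\mathcal T}\Big(\frac nT\int_{-T}^{T}(1+t^2)\big|\F\hat\nu_0\,\F\tilde\mu_1-\F\hat\nu_1\,\F\tilde\mu_0\big|^2dt\Big)^{1/2}+\sqrt m\,\max_z\|\hat F_z-\tilde F_z\|_\infty .
\end{equation}
The set $\Theta$ is compact for convergence of $h$ in $C^2$, of $b$, and of $f_z$ in $C^1$. The contrast is continuous on it, so a measurable minimiser exists. Algorithm~\ref{algo} summarises the procedure.

\begin{algorithm}[ht]
\caption{The procedure SwapMerge}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} the two databases, and the constants $s,M$
\STATE \textbf{Main procedure:}
\STATE \quad Sort the observations by context into $\mathbf X^0,\mathbf X^1,\mathbf Y^0,\mathbf Y^1$
\STATE \quad Compute $\hat F_z$ and $\F\hat\nu_z$ for $z=0,1$
\STATE \quad Let $\hat\theta$ minimise the contrast~\eqref{eq:contrast} over $\Theta$
\STATE \textbf{Output:} the components $\hat h$ and $\hat b$ of $\hat\theta$
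\end{algorithmic}
\end{algorithm}

For $\beta\ge0$, let $\Xi(\beta,\kappa)$ be the set of laws $\xi$ such that $\{t:|\F\xi(t)|\ge\kappa(1+|t|)^{-\beta}\}$ is $\kappa$-thick. This is the usual ordinary smoothness condition, except that $\F\xi$ may have zeros.

\begin{theorem}\label{th:upper}
The estimator $\hat\theta$ satisfies the following bounds for every $\theta\in\Theta$.
\begin{itemize}
\item[(i)] Let $\xi$ be any probability law, and let $t_0\in(0,1]$ be such that $|\F\xi|\ge1/2$ on $[-t_0,t_0]$. Then
$$\E\,d(\theta,\hat\theta)^2\le C(s,M,t_0)\Big[\Big(\frac{\log\log n}{\log n}\Big)^{2s}+\frac1m\Big].$$
\item[(ii)] If $\xi\in\Xi(\beta,\kappa)$, then $\E\,d(\theta,\hat\theta)^2\le C(s,M,\beta,\kappa)\,(\rho_n+1/m)$, where
$$\rho_n=\begin{cases}n^{-2s/(2s+2\beta-1)}&\text{if }\beta>1/2,\\ n^{-1}\log n&\text{if }\beta=1/2,\\ n^{-1}&\text{if }\beta<1/2.\end{cases}$$
\end{itemize}
\end{theorem}

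The proof is in Subsection~\ref{pr:upper}. The estimator does not depend on $t_0$, $\beta$ or $\kappa$.

We compare it with a statistician who knows everything except $h$. Fix \emph{any} $f_0,f_1$ satisfying (b) and (c), fix $\xi$, and let
$$R_n(\xi)=\inf_{\check h}\ \sup_{h:\,(h,0,f_0,f_1)\in\Theta}\E\|\check h-h\|_2^2,$$
where the estimator $\check h$ may depend on $f_0,f_1,\xi$.

\begin{theorem}\label{th:lower}
For $n$ large enough, with constants $c>0$ that do not depend on $n$:
\begin{itemize}
\item[(i)] $R_n(\xi)\ge c\,(\log\log n/\log n)^{2s}$ if $\xi=\mathcal N(0,1)$;
\item[(ii)] $R_n(\xi)\ge c\,n^{-2s/(2s+2\beta-1)}$ if $\F\xi(t)=(1+t^2)^{-\beta/2}$ with $\beta>1/2$;
\item[(iii)] $R_n(\xi)\ge c/n$ for every $\xi$.
\end{itemize}
\end{theorem}

This is proved in Subsection~\ref{pr:lower}. The law in (ii) is the symmetric Gamma law, which belongs to $\Xi(\beta,\kappa)$. Thus, when $m\ge n$, SwapMerge attains the known-noise minimax rate for Gaussian noise and on every class $\Xi(\beta,\kappa)$, except for a logarithmic factor at $\beta=1/2$. The polynomial exponents are those familiar from deconvolution of a distribution function with known noise~\cite{Fan,DGJ}.

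\subsection{The case of an arbitrary monotone link}

With known noise, monotonicity and boundedness alone give the rate $\log\log n/\log n$~\cite{RW}. This does not survive when the noise is unknown, even if the likelihood ratio of the contexts is smooth and strictly increasing.

\begin{theorem}\label{th:rough}
Let $f_0,f_1$ be known, continuous and positive on $[0,1]$, with $r\in C^1$ and $r'>0$ on $[0,1]$. Let $b=0$.
\begin{itemize}
\item[(i)] There are two unbounded non-decreasing links on $(0,1)$, whose difference is not almost everywhere constant, and two noise laws, that yield the same $\nu_0,\nu_1$.
\item[(ii)] There is $c>0$ such that, for $n$ large enough,
$$\inf_{\check h}\sup_{h,\xi}\ \E\|\check h-h\|_1\ge\frac{c}{\log\log n},$$
where the supremum is over non-decreasing $h$ with $|h|\le1$ and centred laws $\xi$ on $[-1,1]$.
\end{itemize}
\end{theorem}

The proof is in Subsection~\ref{pr:rough}. Some condition on the link is therefore needed for identification, and the equality of rates found above depends on its regularity.

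\section{Examples}\label{s:examples}

The examples below are analytic. We report no numerical experiments.

\subsection{Example I: Incomes in two regions}

Suppose that incomes follow two different Gamma laws, the shape and scale in region $1$ being at least those in region $0$. Then $r(x)=cx^{a}e^{\lambda x}$ with $a,\lambda\ge0$ not both zero, and the conditions of Assumption~\ref{ass:edge} on the densities hold. After a translation they also hold for two different Pareto laws with the same threshold. Any non-decreasing expense curve that starts smoothly with a positive slope is then identified, together with the regional price gap $b$.

For the rates, take for instance $f_0=1$ and $f_1(x)=\frac12+x$ on $[0,1]$. Laplace noise has $\beta=2$, and the squared risk is $O(n^{-2s/(2s+3)})$ when $m\ge n$. Uniform noise, which is used in the applications of~\cite{CS}, has $\beta=1$ in spite of the zeros of its transform, and the bound is $O(n^{-2s/(2s+1)})$. Every noise with an atom has $\beta=0$ and gives $O(1/n)$. Indeed, if $\Delta$ is the difference of two independent copies of $\epsilon$, the average of $|\F\xi|^2$ over $[t-\ell,t+\ell]$ is $\E[e^{it\Delta}\sin(\ell\Delta)/(\ell\Delta)]$. As $\ell\to\infty$ this tends to $\mathbb P(\Delta=0)>0$, uniformly in $t$.

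\subsection{Example II: Gaussian contexts}

Let $F_z=\mathcal N(z,1)$, $b=\tilde b=0$, $h(x)=x$ and $\tilde h(x)=x+\sin(2\pi x)/(4\pi)$. Both links increase by $1$ when $x$ does, so $\mu_1=\mu_0*\delta_1$ and $\tilde\mu_1=\tilde\mu_0*\delta_1$. With $\xi=\tilde\mu_0$ and $\tilde\xi=\mu_0$ they yield the same data. Smoothness and a monotone likelihood ratio therefore do not suffice when the support has no boundary.

\section*{Conclusion}

A binary contextual variable can replace the knowledge of the noise in unlinked regression, at no cost in the rate for smooth links. Three questions remain. The constant in Theorem~\ref{th:stab} comes from a compactness argument and is not explicit. The contrast is not convex, and we do not give an efficient algorithm to minimise it. Finally, we have no upper bound matching Theorem~\ref{th:rough}(ii), and we do not know whether every bounded monotone link is identified in that setting.

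\appendix
\section{Proofs and technical results}

Functions defined on an interval are extended by zero when they are convolved. The derivative in the sense of distributions is $D$, while a prime denotes the classical derivative on the interval. The constants $c,C>0$ may change from line to line.

\subsection{Behaviour near the boundary}

We use three classical facts.
\begin{itemize}
\item[(F1)] A finite signed measure on a half-line $[a,\infty)$ whose Fourier transform vanishes on an interval is zero. Indeed, the transform extends holomorphically to the upper half-plane, continuously up to the real axis, and Schwarz reflection applies.
\item[(F2)] (Titchmarsh~\cite{Tit}.) Let $u,v\in L^1(0,\eta)$ with $u*v=0$ a.e.\ on $(0,\eta)$. If $0$ is in the support of $u$, then $v=0$ a.e.\ on $(0,\eta)$.
\item[(F3)] (Logvinenko--Sereda, see~\cite{Kov}.) If $u\in L^2$ vanishes outside $[-R,R]$ and $E$ is $\kappa$-thick, then $\|u\|_2\le C(R,\kappa)\|\F u\|_{L^2(E)}$.
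\end{itemize}

\begin{lemma}[Boundary kernel]\label{lem:kernel}
Let $\mu,\pi$ be finite signed measures on $[0,\infty)$ that have densities $g,q$ on an interval $[0,\eta_0]$. Suppose that on this interval either
\begin{itemize}
\item[(a)] $g=y^{\alpha-1}A(y)$ and $q=y^{\alpha+\gamma-1}B(y)$, with $\alpha,\gamma>0$, $A,B\in C^\infty$ and $A(0),B(0)>0$; or
\item[(b)] $g,q\in C^1$, with $g(0)>0$, $q(0)=0$ and $q'(0)\ne0$.
\end{itemize}
Then there are $\eta>0$ and $k\in L^1(0,\eta)$, of constant strict sign, such that $k*g=q$ on $(0,\eta)$. In case (a), $k>0$. In case (b), $k(y)\to q'(0)/g(0)$ as $y\downarrow0$.

Moreover, if $U,V$ are locally integrable, vanish on $(-\infty,a)$ and satisfy $\mu*V=\pi*U$, then
\begin{equation}\label{eq:local}
V=k*U\quad\text{a.e.\ on }(a,a+\eta).
\end{equation}
\end{lemma}

\begin{proof}
We work on $(-\infty,\eta_0)$. In case (a), take an integer $N>\alpha$ and let $\chi(y)=y^{N-\alpha-1}$ for $y>0$. A change of variables gives
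$$\chi*g(y)=y^{N-1}\int_0^1(1-v)^{N-\alpha-1}v^{\alpha-1}A(yv)\,dv .$$
So $\chi*g$ is $y^{N-1}$ times a smooth function that is positive at $0$. Likewise $\chi*q$ is $y^{N+\gamma-1}$ times such a function. Therefore
$$D^N(\chi*g)=c_0\delta_0+p,\qquad D^N(\chi*q)=y^{\gamma-1}B_1(y),$$
where $c_0>0$, the functions $p,B_1$ are continuous on $[0,\eta_0]$, and $B_1(0)>0$. In case (b), $Dg$ and $Dq$ already have this form, with $c_0=g(0)$, $\gamma=1$ and $B_1=q'$, except that $B_1(0)$ may be negative.

The $j$-fold convolution of $p$ is bounded by $\|p\|_\infty^j y^{j-1}/(j-1)!$. Hence the Neumann series gives $c_0\delta_0+p$ a convolution inverse $c_0^{-1}\delta_0+\bar p$, with $\bar p$ bounded. Set
$$k=(c_0^{-1}\delta_0+\bar p)*(y^{\gamma-1}B_1)=y^{\gamma-1}\big(B_1(y)/c_0+O(y)\big).$$
It has the sign of $B_1(0)$ on some interval $(0,\eta)$. Integrating back gives $k*g=q$ in case (b). In case (a) it gives $\chi*(k*g-q)=0$, and $k*g=q$ follows from (F2).

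Finally, $\mu*V=\pi*U$ implies $g*(V-k*U)=0$ on $(a,a+\eta)$, and (F2) yields~\eqref{eq:local}.
\end{proof}

The next lemma is a uniqueness statement of a type known for nonlinear Volterra equations~\cite{Gri}. We prove it by the sliding method~\cite{BN}.

\begin{lemma}[Local uniqueness]\label{lem:slide}
Let $k\in L^1(0,\eta)$ have constant strict sign, and let $Q$ be a function. Let $G,H$ be continuous on $(-\infty,\eta)$, zero on $(-\infty,0]$ and positive on $(0,\eta)$. If $Q(G)=k*G$ and $Q(H)=k*H$ on $(0,\eta)$, then $G=H$ there.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,\eta)$. We have $H(y-\tau)<G(y)$ for $0<y\le\tau$. If there were a first $y_1\in(\tau,\eta)$ with $H(y_1-\tau)=G(y_1)$, then
$$0=Q(G(y_1))-Q(H(y_1-\tau))=\int_0^{y_1}k(y_1-v)\big(G(v)-H(v-\tau)\big)\,dv\neq0 .$$
So $H(\cdot-\tau)<G$ on $(0,\eta)$. Letting $\tau\downarrow0$ gives $H\le G$, and the roles of $G$ and $H$ are symmetric.
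\end{proof}

\subsection{Proof of Theorem~\ref{th:ident}}\label{pr:ident}

\emph{Step 1: reduction.} By moving constants into the noises, assume $\inf h=\inf\tilde h=0$. Let $G_z$ and $H_z$ be the distribution functions of $h(X)$ and $\tilde h(X)$ given $Z=z$. They vanish on $(-\infty,0)$, and they are positive on $(0,\infty)$ because the links are monotone and $f_z>0$ on $I$.

By Subsection~\ref{ss:swap} and (F1), $\Phi=0$. The supports of $\mu_0*\tilde\mu_1$ and $\mu_1*\tilde\mu_0$ begin at $\tilde b$ and $b$, so $\tilde b=b$. Thus $dG_0*dH_1=dG_1*dH_0$. With $\pi=dG_1-r_0\,dG_0$, this becomes
\begin{equation}\label{eq:cross}
dG_0*(H_1-r_0H_0)=\pi*H_0 .
\end{equation}
The same identity holds trivially with $G_z$ in place of $H_z$. Near $0$, $h^{-1}(y)$ is $y$ times a smooth positive function. So $(dG_0,\pi)$ falls under case (a) of Lemma~\ref{lem:kernel}, and
\begin{equation}\label{eq:volterra}
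H_1-r_0H_0=k*H_0,\qquad G_1-r_0G_0=k*G_0\qquad\text{a.e.\ on }(0,\eta).
\end{equation}

\emph{Step 2: the direction.} Suppose that $\tilde h$ is non-increasing. Then $\{\tilde h\le y\}$ is an upper interval of $I$, and at least half of its $F_0$-mass lies above the median of $F_0$. Hence
$$H_1(y)-r_0H_0(y)=\int_{\{\tilde h\le y\}}(r-r_0)f_0\ge cH_0(y).$$
But $k*H_0(y)\le H_0(y)\int_0^yk$. For small $y$ this contradicts~\eqref{eq:volterra}. So $\tilde h$ is non-decreasing.

\emph{Step 3: equality near $0$.} Define $Q(u)=F_1(F_0^{-1}(u))-r_0u$ on $[0,1]$. Since the links are non-decreasing,
\begin{equation}\label{eq:Q}
H_1-r_0H_0=Q(H_0),\qquad G_1-r_0G_0=Q(G_0).
\end{equation}
We have $Q(u)=\int_0^u(r\circ F_0^{-1}-r_0)$. So $Q$ is continuous and strictly increasing, and its slope is bounded away from zero on each $[u_0,1]$ with $u_0>0$. The function $k*H_0$ is continuous and $Q(H_0)$ is right-continuous. They agree a.e.\ on $(-\infty,\eta)$, hence everywhere there, and so $H_0$ is continuous on $(-\infty,\eta)$. The same holds for $G_0$. Lemma~\ref{lem:slide} gives $H_0=G_0$ on $(-\infty,\eta)$.

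\emph{Step 4: equality everywhere.} Let $a=\sup\{y:H_0=G_0\text{ on }(-\infty,y)\}\ge\eta$, and suppose that $a<\infty$. The functions $U=H_0-G_0$ and $V=Q(H_0)-Q(G_0)$ vanish on $(-\infty,a)$, and $dG_0*V=\pi*U$ by~\eqref{eq:cross}. On $(a,\infty)$ both $G_0$ and $H_0$ are at least $G_0(\eta/2)>0$, so $|V|\ge c|U|$. By~\eqref{eq:local}, for $\tau<\eta$,
$$c\,\|U\|_{L^\infty(a,a+\tau)}\le\|U\|_{L^\infty(a,a+\tau)}\int_0^\tau k .$$
For small $\tau$ this forces $U=0$ on $[a,a+\tau)$, by right-continuity. This contradicts the definition of $a$.

So $H_0=G_0$, and both links equal $G_0^{-1}\circ F_0$ almost everywhere. Finally $\F\mu_0\,(\F\xi-\F\tilde\xi)=0$, and $\F\mu_0\ne0$ on a dense set by (F1). Hence $\xi=\tilde\xi$. \qed

\subsection{Proof of Theorem~\ref{th:stab}}\label{pr:stab}

We prove uniqueness for the swap equation and for its linearisation. We then turn uniqueness into an inequality by compactness, as is usual in inverse problems, and finally remove the high frequencies.

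Changing the signs of $h,b,\tilde h,\tilde b$ preserves $\Theta$, $d$ and $|\F\Phi|$. So we may take $h$ increasing whenever convenient. In that case we write $L=h(1)-h(0)$ and $x(y)=h^{-1}(h(0)+y)$ for $y\in[0,L]$. The density of $h(X)-h(0)$ given $Z=z$ is $g_z=(f_z/h')\circ x\in C^1[0,L]$, and
\begin{equation}\label{eq:Dg}
Dg_z=g_z(0)\delta_0-g_z(L)\delta_L+g_z' .
\end{equation}
The total variation of $Dg_z$ is bounded uniformly on $\Theta$. Consequently
\begin{equation}\label{eq:decay}
(1+t^2)|\F\mu_z(t)|^2\le C\qquad\text{for all }\theta\in\Theta,\ t\in\R .
\end{equation}
Put $r_0=r(0)$ and $q=g_1-r_0g_0$. By Assumption~\ref{ass:class}(c), the pair $(g_0,q)$ falls under case (b) of Lemma~\ref{lem:kernel}, and $g_0(0)g_1(L)\ne g_1(0)g_0(L)$.

\begin{lemma}[Continuation]\label{lem:cont}
Let $U_0,U_1\in L^1$ vanish outside $[\eta,L]$ for some $\eta>0$. If $g_0*U_1=g_1*U_0$, then $U_0=U_1=0$.
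\end{lemma}

\begin{proof}
For $\lambda\in\mathbb C$ let $\mathcal LU(\lambda)=\int e^{-\lambda y}U(y)\,dy$ and $\omega(\lambda)=1+|e^{-\lambda L}|$. Set
$$P_z(\lambda)=\lambda\,\mathcal Lg_z(\lambda)=g_z(0)-g_z(L)e^{-\lambda L}+\mathcal Lg_z'(\lambda).$$
The last term is $o(\omega)$ as $|\lambda|\to\infty$. To see this, approximate $g_z'$ in $L^1$ by functions in $C_c^\infty(0,L)$ and integrate by parts. The matrix with rows $(g_z(0),g_z(L))$ is invertible, so $|P_0|+|P_1|\ge c\,\omega$ outside a disc. Also $|\mathcal LU_z|\le C\omega$.

The meromorphic function $K=\mathcal LU_0/P_0=\mathcal LU_1/P_1$ is therefore bounded outside a disc, and so it is rational. On the positive real axis $K(\lambda)=O(e^{-\eta\lambda})$. Hence $K=0$.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
If $\theta,\tilde\theta\in\Theta$ satisfy $d_X(\theta,\tilde\theta)=0$ and $\Phi=0$, then $\theta=\tilde\theta$.
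\end{lemma}

\begin{proof}
Take $h$ increasing. Translate both links so that their minima are $0$, which only translates $\Phi$. As in Step~1 of Subsection~\ref{pr:ident}, and with the same notation, we get $b=\tilde b$, \eqref{eq:cross} and~\eqref{eq:volterra}. If $\tilde h$ were decreasing, then as $y\downarrow0$
$$\frac{\Phi(b+y)}{y}\to\frac{f_0(0)f_1(1)-f_1(0)f_0(1)}{h'(0)\,|\tilde h'(1)|}\ne0 .$$
So $\tilde h$ is increasing and~\eqref{eq:Q} holds. Lemma~\ref{lem:slide} gives $H_0=G_0$, and therefore $H_1=G_1$, on $(0,\eta)$.

Exchanging $\theta$ and $\tilde\theta$ if necessary, assume $\tilde L\le L$. Then $U_z=H_z-G_z$ satisfy the hypotheses of Lemma~\ref{lem:cont}, so $H_0=G_0$. The original links thus differ by a constant, which is $0$ because both have integral $0$.
\end{proof}

For $h$ increasing, $v\in L^2(0,1)$ and $a\in\R$, put $w=v\circ x$ and define
$$\mathcal A_\theta(v,a)=Dg_0*\big(g_1(w+a)\big)-Dg_1*(g_0w).$$

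\begin{lemma}[Linearised uniqueness]\label{lem:inj}
If $\mathcal A_\theta(v,a)=0$, then $a=0$ and $v$ is constant.
\end{lemma}

\begin{proof}
The compactly supported function $g_0*(g_1(w+a))-g_1*(g_0w)$ has derivative zero, so it vanishes. Equivalently, $g_0*(qw+ag_1)=q*(g_0w)$. By~\eqref{eq:local},
$$qw+ag_1=k*(g_0w)\qquad\text{a.e.\ on }(0,\eta).$$
The right side tends to $0$ as $y\downarrow0$, and $|q(y)|\le Cy$. If $a\neq0$, then $|w(y)|\ge c/y$ a.e.\ near $0$, which is impossible in $L^2$. So $a=0$ and
$$w(y)=\int_0^yp(y,u)w(u)\,du,\qquad p(y,u)=\frac{k(y-u)g_0(u)}{q(y)} .$$
Since $k(0+)g_0(0)=q'(0)$, we can reduce $\eta$ so that $|y\,p(y,u)-1|\le1/4$ for $0<u<y<\eta$. Constants $v$ satisfy $\mathcal A_\theta(v,0)=0$, so we may assume $\int_0^\eta w=0$.

Let $W(y)=\int_0^yw$. We have $(w-W/y)^2=w^2-(W^2/y)'$. The function $W^2/y$ vanishes at $\eta$, and it tends to $0$ at $0$ by Cauchy--Schwarz. Hence, with norms in $L^2(0,\eta)$, Hardy's inequality gives
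$$\|w\|=\Big\|w-\frac Wy\Big\|\le\frac14\Big\|\frac1y\int_0^y|w|\Big\|\le\frac12\|w\| .$$
So $w=0$ on $(0,\eta)$. Lemma~\ref{lem:cont}, applied to $U_z=g_zw$, gives $w=0$ on $(0,L)$.
\end{proof}

\begin{lemma}[Linearisation]\label{lem:lin}
Let $\theta,\tilde\theta\in\Theta$ have increasing links, and let $\varepsilon=\|\tilde h-h\|_{C^1}+|\tilde b-b|\le1$. Then
$$\big\|\Phi(\cdot+2h(0)+b)+\mathcal A_\theta(\tilde h-h,\tilde b-b)\big\|_2\le C\big(\sqrt\varepsilon\,d(\theta,\tilde\theta)+d_X(\theta,\tilde\theta)\big).$$
\end{lemma}

\begin{proof}
Let $\Delta_z$ be the distribution function of $\tilde\mu_z-\mu_z$. Then
$$\Phi=\mu_0*(\tilde\mu_1-\mu_1)-\mu_1*(\tilde\mu_0-\mu_0)=D\mu_0*\Delta_1-D\mu_1*\Delta_0 .$$
Fix $z$, and put $l=h+bz$, $\tilde l=\tilde h+\tilde bz$ and $u=\tilde l-l$. Since $D\mu_0,D\mu_1$ have bounded total variation, it suffices to show that $\Delta_z$ differs from $-(f_zu/l')\circ l^{-1}$, extended by zero, by at most $C(\sqrt\varepsilon\|u\|_2+d_X)$ in $L^2$.

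Replacing $\tilde F_z$ by $F_z$ changes $\Delta_z$ by at most $d_X$, on an interval of bounded length. So assume $\tilde F_z=F_z$. If $y=l(x)=\tilde l(\tilde x)$, then $\tilde l(x)-\tilde l(\tilde x)=u(x)$. The mean value theorem gives $|x-\tilde x|\le M\varepsilon$ and
$$\Delta_z(y)=F_z(\tilde x)-F_z(x)=-u(x)\big(f_z(x)/l'(x)+O(\varepsilon)\big).$$
Such points contribute at most $C\varepsilon\|u\|_2$.

At all other points both functions vanish, except between $l(0)$ and $\tilde l(0)$ and between $l(1)$ and $\tilde l(1)$. There both are $O(\|u\|_\infty)$, so these intervals contribute at most $C\|u\|_\infty^{3/2}$. Since $|u|\ge\|u\|_\infty/2$ on an interval of length $\|u\|_\infty/(2\varepsilon)$, we have $\|u\|_\infty^3\le8\varepsilon\|u\|_2^2$.
\end{proof}

\begin{lemma}[Lipschitz stability]\label{lem:lip}
For all $\theta,\tilde\theta\in\Theta$, we have $d(\theta,\tilde\theta)\le C\big(\|\Phi\|_2+d_X(\theta,\tilde\theta)\big)$.
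\end{lemma}

\begin{proof}
Otherwise there are $\theta_j,\tilde\theta_j$ with $d_j=d(\theta_j,\tilde\theta_j)>0$ and $\|\Phi_j\|_2+d_X(\theta_j,\tilde\theta_j)=o(d_j)$. By compactness, assume $\theta_j\to\theta$ and $\tilde\theta_j\to\tilde\theta$. The $d_j$ are bounded and $\F\Phi_j\to\F\Phi$ pointwise, so $\Phi=0$ and $d_X(\theta,\tilde\theta)=0$. By Lemma~\ref{lem:unique}, $\theta=\tilde\theta$. We may therefore assume that all the links are increasing.

Put $v_j=(\tilde h_j-h_j)/d_j$ and $a_j=(\tilde b_j-b_j)/d_j$. Then $\|v_j\|_2+|a_j|=1$ and $\int v_j=0$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:tozero}
\|\mathcal A_{\theta_j}(v_j,a_j)\|_2\to0 .
\end{equation}
Along a subsequence, $a_j\to a$ and $v_j\to v$ weakly in $L^2$. For every $t$,
$$\F(g_{z,j}w_j)(t)=\int_0^1e^{it(h_j-h_j(0))}f_{z,j}v_j\longrightarrow\F(g_zw)(t).$$
The functions $g_{z,j}w_j$ are bounded in $L^2$, so they converge weakly to $g_zw$. Moreover, $\F\mathcal A_{\theta_j}(v_j,a_j)\to\F\mathcal A_\theta(v,a)$ pointwise, so $\mathcal A_\theta(v,a)=0$ by Fatou's lemma. Lemma~\ref{lem:inj} and $\int v=0$ give $a=0$ and $v=0$. In particular $\|v_j\|_2\to1$.

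Now insert~\eqref{eq:Dg} into $\mathcal A_{\theta_j}(v_j,a_j)$. The term containing $a_j$ tends to $0$. We have $g_{z,j}'\to g_z'$ in $L^2(\R)$, and $g_{1-z,j}w_j\to0$ weakly. So the convolutions $g_{z,j}'*(g_{1-z,j}w_j)$ tend to $0$ pointwise. They are uniformly bounded and supported in a fixed interval, so they tend to $0$ in $L^2$.

Only the contribution of the point masses remains. Dropping the index $j$, it equals
$$g_0(0)\,\big[(r\circ x-r(0))g_0w\big](y)-g_0(L)\,\big[(r\circ x-r(1))g_0w\big](y-L).$$
The first term is supported in $[0,L]$ and the second in $[L,2L]$. Furthermore,
$$(r-r(0))^2+(r-r(1))^2\ge\tfrac12(r(1)-r(0))^2\ge\frac1{2M^2}.$$
So this contribution has norm at least $c\|v_j\|_2$, which contradicts~\eqref{eq:tozero}.
\end{proof}

\begin{lemma}[High frequencies]\label{lem:tail}
For $\theta,\tilde\theta\in\Theta$ and $T\ge\Lambda\ge1$,
$$\|\F\Phi\|_{L^2(|t|>T)}\le C\Lambda^{-1/2}\big(d(\theta,\tilde\theta)+d_X(\theta,\tilde\theta)+(\Lambda/T)^s\big).$$
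\end{lemma}

\begin{proof}
If the links have opposite directions, then $|h'-\tilde h'|\ge2/M$, so $d\ge c$. The left side is at most $CT^{-3/2}$ by~\eqref{eq:decay}, and the claim follows.

Suppose that they have the same direction. By~\eqref{eq:decay}, $|\F\Phi|\le C\sum_z|\F\tilde\mu_z-\F\mu_z|/|t|$. With $l,\tilde l,u$ as in the proof of Lemma~\ref{lem:lin},
$$\frac{\F\tilde\mu_z(t)-\F\mu_z(t)}{it}=\int_0^1\!\!\int_0^1e^{it(l+\tau u)}f_zu\,dx\,d\tau-\int_0^1e^{it\tilde l}\,\tilde l'\,(\tilde F_z-F_z)\,dx .$$
Each integral in $x$ has the form $J(t)=\int_0^1e^{it\phi}pv\,dx$, where $v$ is $u$ or $\tilde F_z-F_z$. Here $|\phi'|\ge1/M$, and $\|\phi\|_{C^2}$, $\|p\|_{C^1}$, $\|v\|_{C^s}$ are bounded by $C$. Integration by parts gives
$$itJ(t)=\big[e^{it\phi}pv/\phi'\big]_0^1-\int_0^1e^{it\phi}(pv/\phi')'\,dx .$$
Applying Plancherel's theorem to the last integral, in the variable $y=\phi(x)$, we get
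$$\|J\|_{L^2(|t|>T)}\le C\big(T^{-1/2}\|v\|_\infty+T^{-1}\|v'\|_2\big).$$
For $\varrho\in(0,1]$ we have the interpolation inequalities
$$\|v\|_\infty\le C(\varrho^{-1/2}\|v\|_2+\varrho^s),\qquad\|v'\|_2\le C(\varrho^{-1}\|v\|_2+\varrho^{s-1}).$$
They follow by comparing $v$ with its Taylor polynomial on intervals of length $\varrho$, and using the equivalence of norms on polynomials of degree less than $s$. The choice $\varrho=\Lambda/T$ yields $\|J\|_{L^2(|t|>T)}\le C\Lambda^{-1/2}(\|v\|_2+(\Lambda/T)^s)$. Minkowski's inequality in $\tau$ finishes the proof.
\end{proof}

We can now prove the theorem. The function $\Phi$ vanishes outside $[-3M,3M]$. By Lemma~\ref{lem:lip}, (F3) and Lemma~\ref{lem:tail}, for $T\ge\Lambda\ge1$,
$$d\le C\big(\|\F\Phi\|_{L^2(E\cap[-T,T])}+d_X\big)+C\Lambda^{-1/2}\big(d+d_X+(\Lambda/T)^s\big),$$
where $C$ does not depend on $\Lambda$. Fix $\Lambda$ with $C\Lambda^{-1/2}\le1/2$, and absorb the term in $d$. For $T<\Lambda$ the theorem holds because $d\le4M$. \qed

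\subsection{Proof of Theorem~\ref{th:upper}}\label{pr:upper}

Let $V_{z,T}=\frac nT\int_{-T}^T|\F\hat\nu_z-\F\nu_z|^2dt$ and
$$\Omega=\max_{z,\,T\in\mathcal T}V_{z,T}^{1/2}+\sqrt m\,\max_z\|\hat F_z-F_z\|_\infty .$$

\begin{lemma}[Stochastic error]\label{lem:stoch}
For every $\theta\in\Theta$ and every $\xi$, we have $\E\,\Omega^2\le C(M)$.
\end{lemma}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality handles the second term. For the first, write $V_{z,T}=n^{-1}\sum_{i,j}K(Y_i,Y_j)$, where the $Y_i$ form the sample $\mathbf Y^z$ and
$$K(y,y')=\frac1T\int_{-T}^T\big(e^{ity}-\F\nu_z(t)\big)\overline{\big(e^{ity'}-\F\nu_z(t)\big)}\,dt .$$
The diagonal terms contribute at most $8$. The kernel $K$ is obtained from $K_0(y,y')=2\sin(T(y-y'))/(T(y-y'))$ by centring in each argument, which is an orthogonal projection in $L^2(\nu_z\otimes\nu_z)$. So the off-diagonal part has second moment at most $2\,\E K_0(Y_1,Y_2)^2$. This is at most $C/T$, because $\nu_z$ has a density bounded by $M^2$. Hence $\E\max_TV_{z,T}\le8+C\sum_{j\ge0}2^{-j/2}$.
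\end{proof}

From now on $\Phi$ is formed from $\theta$ and $\tilde\theta=\hat\theta$. By~\eqref{eq:decay} and the identity $\nu_0*\mu_1=\nu_1*\mu_0$, we have $S(\hat\theta)\le S(\theta)\le C\Omega$. Then~\eqref{eq:swap}, \eqref{eq:decay} and the triangle inequality give
\begin{equation}\label{eq:basic}
d_X(\theta,\hat\theta)\le\frac{C\Omega}{\sqrt m},\qquad\int_{-T}^T(1+t^2)|\F\xi|^2|\F\Phi|^2dt\le\frac{C\Omega^2T}{n}\quad\text{for all }T\in\mathcal T .
\end{equation}

\emph{Proof of (ii).} Let $E=\{t:|\F\xi(t)|\ge\kappa(1+|t|)^{-\beta}\}$. Summing~\eqref{eq:basic} over dyadic shells, we find for $2^J\in\mathcal T$
$$\int_{E\cap[-2^J,2^J]}|\F\Phi|^2\le\frac{C\Omega^2}n\sum_{j=0}^J2^{(2\beta-1)j}.$$
Theorem~\ref{th:stab} and Lemma~\ref{lem:stoch} yield
$$\E\,d(\theta,\hat\theta)^2\le C\Big(\frac1n\sum_{j=0}^J2^{(2\beta-1)j}+2^{-2sJ}+\frac1m\Big).$$
Take $2^J\asymp n^{1/(2s+2\beta-1)}$ if $\beta>1/2$, and $2^J\asymp\sqrt n$ otherwise.

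\emph{Proof of (i).} By~\eqref{eq:basic} with $T=1$, we have $\|\F\Phi\|_{L^2[-t_0,t_0]}\le C\Omega/\sqrt n$. The measure $\Phi$ has total variation at most $2$ and is supported in $[-3M,3M]$. So the Taylor polynomial $P$ of degree $\ell-1$ of $\F\Phi$ at $0$ satisfies
$$|\F\Phi(t)-P(t)|\le2(3M|t|)^\ell/\ell!\le2(9M|t|/\ell)^\ell .$$
The Legendre polynomial of degree $j$ is bounded by $(2R)^j$ on $[-R,R]$ for $R\ge1$. Expanding $P$ in Legendre polynomials on $[-t_0,t_0]$ therefore gives $\sup_{[-T,T]}|P|\le(4T/t_0)^\ell\|P\|_{L^2[-t_0,t_0]}$ for all real $T\ge1$. Consequently
$$\sup_{[-T,T]}|\F\Phi|\le C\Omega\,n^{-1/2}(4T/t_0)^\ell+5\,(36MT/\ell)^\ell .$$
Take $\ell=\lfloor\log n/(4\log\log n)\rfloor$ and $T=\ell/(72M)$. For $n$ larger than a constant depending on $M$ and $t_0$, we have $T\ge1$ and $4T/t_0\le\log n$. The last bound is then at most $C\Omega n^{-1/4}+5\cdot2^{-\ell}$, so $\|\F\Phi\|_{L^2[-T,T]}\le C(1+\Omega)T^{-s}$. Apply Theorem~\ref{th:stab} with $E=\R$, and Lemma~\ref{lem:stoch}. Smaller values of $n$ are covered by $d\le4M$. \qed

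\subsection{Proof of Theorem~\ref{th:lower}}\label{pr:lower}

We use the two-point method and Assouad's lemma~\cite[Theorems~2.2 and~2.12]{Tsy}, with matched moments as in~\cite{RW}. The samples $\mathbf X^z$ carry no information here. The moments of $h(X)$ are nonlinear in $h$ and must be matched in both contexts at once. Following an idea from nonlinear approximation~\cite{DHM}, we do this with the Borsuk--Ulam theorem: a continuous map from the unit sphere of $\R^{p+1}$ to $\R^p$ takes the same value at two antipodal points.

Fix a non-zero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $N\ge1$ and $\sigma\in[-1,1]^N$, let
$$h_\sigma(x)=x-\tfrac12+N^{-s}\sum_{i=1}^N\sigma_i\,\psi(Nx-i+1).$$
We scale $\psi$ so that the last term has $C^s$ norm at most $1/2$ for all $N$ and $\sigma$. Then $(h_\sigma,0,f_0,f_1)\in\Theta$. The link $h_\sigma$ maps each cell $[(i-1)/N,i/N]$ onto its translate by $-1/2$, and
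\begin{equation}\label{eq:sep}
\|h_\sigma-h_{\sigma'}\|_2^2=\|\psi\|_2^2\,N^{-2s-1}\sum_i(\sigma_i-\sigma_i')^2 .
\end{equation}
On $[-1/2,1/2]$, the density $(f_z/h_\sigma')\circ h_\sigma^{-1}$ of $\mu_z$ is bounded below. It differs from $f_z(\cdot+1/2)$ by at most $CN^{1-s}\max_i|\sigma_i|$.

\emph{Proof of (iii).} Take $N=1$ and $\sigma=\pm n^{-1/2}$. The two versions of $\mu_z$ are at $\chi^2$-divergence at most $C/n$, and convolution with $\xi$ does not increase it. The two-point method and~\eqref{eq:sep} give the claim.

\emph{Proof of (i).} Take $N=4K$. A non-zero real polynomial $P$ of degree at most $2K$ is non-zero at $2K$ or more of the points $1,\dots,4K$. By compactness, there is $\Lambda$ such that every $P$ on the unit sphere of coefficients has $\Lambda|P(i)|\ge1$ for at least $2K$ indices $i$. Let $\sigma_i(P)$ be $\Lambda P(i)$ clipped to $[-1,1]$. The map $P\mapsto\sigma(P)$ is odd and continuous.

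By the Borsuk--Ulam theorem, there is $\sigma=\sigma(P)$ such that
$$\int h_\sigma^jf_z=\int h_{-\sigma}^jf_z\qquad\text{for }1\le j\le K,\ z=0,1 .$$
By~\eqref{eq:sep}, $\|h_\sigma-h_{-\sigma}\|_2^2\ge cK^{-2s}$. The moments of order $j>K$ differ by at most $1$. The standard normal density $\varphi$ has the Hermite expansion $\varphi(y-u)=\varphi(y)\sum_ju^j\mathrm{He}_j(y)/j!$. By Cauchy--Schwarz and orthogonality, the two versions of $\nu_z$ are at $L^1$ distance at most
$$\Big(\sum_{j>K}\frac1{j!}\Big)^{1/2}\le(K!)^{-1/2}.$$
For $K=\lceil3\log n/\log\log n\rceil$ this is $o(1/n)$. The total variation distance between the laws of the full samples thus tends to $0$, and the two-point method applies.

\emph{Proof of (ii).} Fix an integer $p>\beta$ and take $N=(2p+1)K$. Group the cells into $K$ consecutive blocks $I_1,\dots,I_K$ of $2p+1$ cells each. In each block $I_l$, the Borsuk--Ulam theorem provides a unit vector $\sigma^{(l)}\in\R^{2p+1}$ such that the integrals $\int_{I_l}h_\sigma^jf_z$, for $1\le j\le p$ and $z=0,1$, are the same for the coordinates $\sigma^{(l)}$ and $-\sigma^{(l)}$. Consider the $2^K$ links with $\sigma=(\pm\sigma^{(1)},\dots,\pm\sigma^{(K)})$.

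Changing one sign changes the density of $\mu_z$ by a function $\Delta$ that is supported in an interval of length $1/K$, is bounded by $CK^{1-s}$, and is orthogonal to polynomials of degree at most $p$. Let $\zeta=t\pm3i/4$. Taylor's formula and Plancherel's theorem give
$$|\F\Delta(\zeta)|\le CK^{-s}(|\zeta|/K)^p\quad\text{for }|t|\le K,\qquad\int_\R|\F\Delta(\zeta)|^2dt\le CK^{1-2s}.$$
Also $|\F\xi(\zeta)|=|1+\zeta^2|^{-\beta/2}\le C(1+|t|)^{-\beta}$.

If $\Gamma$ denotes the Gamma density with shape $\beta/2$ and scale $1$, then $\xi$ has density
$$\int_0^\infty\Gamma(|y|+u)\Gamma(u)\,du\ge c\,(|y|+2)^{-1}e^{-|y|}\ge ce^{-3|y|/2}.$$
Since $\mu_z$ is supported in $[-1/2,1/2]$, the density of $\nu_z$ is also at least $ce^{-3|y|/2}$. The $\chi^2$-divergence between the two versions of $\nu_z$ is therefore at most
$$C\int(\xi*\Delta)^2e^{3|y|/2}dy\le C\sum_\pm\int_\R|\F\xi(\zeta)\F\Delta(\zeta)|^2dt\le CK^{1-2s-2\beta},$$
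where the last integral is split at $|t|=K$. With $K=\lceil n^{1/(2s+2\beta-1)}\rceil$, the divergence between the laws of the full samples is bounded. Assouad's lemma and~\eqref{eq:sep} give $R_n(\xi)\ge cK\cdot K^{-2s-1}=cK^{-2s}$. \qed

\subsection{Proof of Theorem~\ref{th:rough}}\label{pr:rough}

The construction iterates a quantile map between two laws. Such iterations serve in~\cite{Tor,DF} to prove identification, and here they produce the counterexample. Since $r(0)<1<r(1)$, the functions
$$F_-=\frac{r(1)F_0-F_1}{r(1)-1},\qquad F_+=\frac{F_1-r(0)F_0}{1-r(0)}$$
are distribution functions, with densities proportional to $(r(1)-r)f_0$ and $(r-r(0))f_0$. Both $F_0$ and $F_1$ are linear combinations of them. The ratio $F_+'/F_-'$ is strictly increasing, so $F_+<F_-$ on $(0,1)$.

Hence $\Psi=F_+^{-1}\circ F_-$ is an increasing homeomorphism of $[0,1]$ that sends the law $F_-$ to $F_+$, and $\Psi(x)>x$ on $(0,1)$. We have $F_-(x)\ge cx$ and $F_+(x)\le Cx^2$, and symmetrically at $1$. Therefore
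$$\Psi^{-1}(x)\le Cx^2,\qquad1-\Psi(x)\le C(1-x)^2 .$$
The points $x_j=\Psi^j(1/2)$, $j\in\mathbb Z$, increase from $0$ to $1$, because $\Psi$ has no interior fixed point. By the quadratic bounds,
\begin{equation}\label{eq:double}
x_{-j}+(1-x_j)\le C\exp(-c\,2^j)\qquad\text{for }j\ge0 .
\end{equation}

Let $\ell(x)=j$ for $x\in[x_j,x_{j+1})$. Define $\tilde\ell$ in the same way from the orbit of a point $\tilde x_0\in(x_0,x_1)$. Then $\ell-\tilde\ell$ equals $1$ on $[x_0,\tilde x_0)$ and $0$ on $[\tilde x_0,x_1)$. Both functions solve Abel's equation $\ell\circ\Psi=\ell+1$.

\emph{Proof of (i).} Let $\lambda,\tilde\lambda$ be the laws of $\ell,\tilde\ell$ under $F_-$. Their laws under $F_+$ are then $\lambda*\delta_1$ and $\tilde\lambda*\delta_1$. Give the link $\ell$ the noise $\tilde\lambda$, and the link $\tilde\ell$ the noise $\lambda$. In both models, $Y$ has law $\lambda*\tilde\lambda$ if $X\sim F_-$, and law $\lambda*\tilde\lambda*\delta_1$ if $X\sim F_+$. By linearity, the two models also agree if $X\sim F_0$ or $X\sim F_1$.

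\emph{Proof of (ii).} In both models, clip the link and the noise to $[-J,J]$, divide them by $2J$, and move the mean of the noise into the link. The resulting links $h,\tilde h$ are non-decreasing and bounded by $1$, and the noises are centred and bounded by $1$. The difference $h-\tilde h$ takes two values $1/(2J)$ apart on two fixed intervals, so $\|h-\tilde h\|_1\ge c/J$.

By~\eqref{eq:double}, clipping affects a given observation with probability at most $C\exp(-c\,2^J)$. Without clipping the two models agree. So the laws of the samples are at total variation distance at most $Cn\exp(-c\,2^J)$. This is at most $1/2$ for $J=\lceil\log_2\log n\rceil+J_0$, with $J_0$ a large constant. The two-point method gives the lower bound $c/J$. \qed

\end{document}
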